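# Below $\sqrt T$ in Bandit Control: The Price of an Unknown Convex Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller observes the state of a linear system and, at each step, the value of a fixed but unknown convex Lipschitz cost. The best known regret bounds for this problem are of order $\sqrt T$. We ask how much of this regret is due to the unknown cost. For known dynamics, Gaussian disturbances and state dimension $d_x$, we show that the minimax expected regret against disturbance-feedback controllers is at most polylogarithmic when $d_x\le 4$, and is $\widetilde\Theta(T^{1/2-2/d_x})$ when $d_x\ge5$. The exponent does not depend on the number of control inputs. We assume neither smoothness nor strong convexity, and the running time and hidden factors are polynomial in the dimensions. Our main tool is a distribution-free rule for integrating a convex function from random nodes. For uniform disturbances, we also go below $\sqrt T$ when both the cost and the dynamics are unknown.

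## 1 Introduction

Consider the linear dynamical system
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,$$
with state $x_t\in\mathbb R^{d_x}$, control $u_t\in\mathbb R^{d_u}$ and i.i.d. disturbances $w_t\sim N(0,I)$. The learner sees $x_t$, chooses $u_t$ and pays $c(x_t,u_t)$, where $c$ is convex and Lipschitz. Its regret is
$$R_T=\sum_{t=1}^Tc(x_t,u_t)-T\min_{M\in\mathcal M}J(M),$$
where $\mathcal M$ is a class of disturbance-feedback controllers (DFCs) and $J$ is the long-run average cost.

Plevrakis and Hazan [1] obtained $\sqrt T$ regret for two versions of this problem. In the first, the dynamics are unknown and $c$ is known. In the second, $c$ is also unknown and the learner sees only the number $c(x_t,u_t)$. We ask about the remaining case: *what is the regret when only the cost is unknown?*

The expected answer is $\sqrt T$ again, since this is the optimal rate of stochastic bandit convex optimization (SBCO), to which [1] reduces the problem. We show that the true exponent is smaller in every dimension, and we determine it.

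#### Bandit feedback without noise

The reduction to SBCO regards $c(x_t,u_t)$ as $J(M)$ plus noise. But the learner sees where the cost was evaluated, and the value is exact. Evaluating a policy is therefore a problem of numerical integration, in which the disturbances choose the nodes. Convexity lets us integrate faster than by averaging. On the other hand, the learner can never return to a state it has seen, so variation of $c$ below the spacing of the nodes acts like noise. These two effects balance at the rate $T^{1/2-2/d_x}$.

### 1.1 Statement of results

Let $n=d_x+d_u$, and let $P$ denote a polynomial in $n$, $\log T$ and the parameters of the system and the policy class. We bound the expected regret, because $R_T$ can fluctuate by $\sqrt T$ even under the optimal policy.

**Theorem 1 (informal).** *For known dynamics and bandit feedback, a polynomial-time algorithm achieves*
$$\mathbb E R_T\le\begin{cases}P,& d_x\le4,\\ P\cdot T^{1/2-2/d_x},& d_x\ge5.\end{cases}$$

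**Theorem 2 (informal).** *For every $d_x\ge5$ and $d_u\geq 1$, the exponent $1/2-2/d_x$ is optimal among all algorithms.*

Knowledge of the dynamics can be dropped if the disturbances are uniform.

**Theorem 3 (informal).** *If $w_t$ is uniform on $[-1,1]^{d_x}$ and $A_*,B_*,c$ are all unknown, a polynomial-time algorithm achieves $\mathbb ER_T\le P\cdot T^{1/2-2/\max(n,4)}$.*

We do not optimize the degree of $P$. We do not know whether Theorem 3 is tight for $n\geq5$, and we claim no improvement for unknown dynamics with Gaussian disturbances.

### 1.2 Prior Work

**Bandit control:** The closest result is the $\mathrm{poly}(n)\sqrt T$ bound of [1], whose model we use. Bandit control with changing costs is studied in [2, 3, 4, 5], where the best rate is $\sqrt T$ and requires curvature. Recent work sharpens the dimension dependence of bandit convex optimization [6, 7], with the same dependence on $T$. To our knowledge, no bound below $\sqrt T$ was known for a fixed general convex cost, even with known dynamics.

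**Other feedback models:** With full information, [8] obtains $\sqrt T$ regret for stochastic convex costs and unknown dynamics, and [9] obtains polylogarithmic regret for strongly convex costs and known dynamics. The $\sqrt T$ lower bound for LQR [10] has a known cost and unknown dynamics, so it does not address our question.

**Numerical integration:** Accelerating Monte Carlo with an approximation of the integrand goes back to Bakhvalov [11]. With i.i.d. nodes in dimension $d$, nearest-neighbor control variates give error $N^{-1/2-1/d}$ for Lipschitz functions [12]. For convex integrands on a cube, the rate $N^{-1/2-2/d}$ appears in [13], with nodes chosen adaptively by the algorithm. We need that rate for nodes we cannot choose, with no constants exponential in $d$. Our proof is a leave-one-out version of the packing argument of Dudley and of Bronshtein and Ivanov [14]. We also use the multilevel idea [15].

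**Zeroth-order optimization:** Our search routine is a variant of the ellipsoid methods of [16, 17, 18], with the spherical gradient formula of [19]. We prove the form we need, in which the accuracy requested at a point is proportional to its suboptimality or coarser.

**Set membership:** Under persistent excitation, a system with uniform disturbances can be identified at rate $1/T$ [20]. Theorem 3 combines this effect with the observation in [1] that disturbances can be recovered without exploration.

### 1.3 Paper Organization

Section 2 fixes the setting. Section 3 introduces our two tools on a system without dynamics. Sections 4, 5 and 6 treat Theorems 1, 2 and 3. Section 7 covers measurement noise and unstable systems.

## 2 Notation, assumptions and policy class

**Notation.** We write $z_t=(x_t,u_t)$, and $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1.** $A_*=QA'Q^{-1}$ with $\|A'\|\le1-\gamma$ and $\|Q\|,\|Q^{-1}\|\le\kappa$. Also $\|B_*\|\le\beta$. The constants $\kappa,\beta\geq1$ and $\gamma\in(0,1]$ are known.

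**Assumption 2.** The cost $c:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

A DFC plays $u_t=\sum_{i=1}^HM^{[i-1]}w_{t-i}$. For $G\ge1$, the policy class is
$$\mathcal M=\Big\{M:\ \sum_{i=0}^{H-1}\|M^{[i]}\|\le G\Big\}\subset\mathbb R^D,\qquad D=d_xd_uH.$$

The symbol $P$ denotes a known quantity bounded by a polynomial, of absolute degree, in $n,H,G,\kappa,\beta,\gamma^{-1},\log T$. Its value may change between occurrences. "With high probability" means with probability $1-T^{-C}$, for any constant $C$ we need. Playing $u_t=0$ has expected regret at most $PT$, so in the upper bounds we may assume that $T$ exceeds any given $P$.

Put $M^{[i]}=0$ for $i\ge H$, and define
$$\Psi_0=I,\qquad \Psi_{i+1}=A_*\Psi_i+B_*M^{[i]},\qquad Z_i=\begin{pmatrix}\Psi_i\\ M^{[i]}\end{pmatrix}.\tag{1}$$
In steady state $z_t=\sum_{i\ge0}Z_iw_{t-1-i}$ and $J(M)=\mathbb E\,c(z_t)$. The matrices $Z_i$ are affine in $M$, so $J$ is convex. On $\mathcal M$ they satisfy $\|Z_i\|\le P(1-\gamma)^{(i-H)_+}$.

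We write $J_*=\min_{\mathcal M}J$ and $\mathrm{gap}(M)=J(M)-J_*$. We fix a known $V\in[1,P]$ that bounds the gap on $\mathcal M$.

## 3 Warmup: no dynamics and the hidden integration problem

Let $A_*=0$, $B_*=0$ and $H=1$. The states $x_2,x_3,\dots$ are i.i.d., a policy plays $u_t=Mx_t$, and $J(M)$ is the Gaussian integral of the convex function $x\mapsto c(x,Mx)$. Each step reveals this function at one random node.

For an integer $k\ge4$, set
$$q=\frac{2k}{k+4}\in[1,2),\qquad\text{so that}\qquad \frac1q=\frac12+\frac2k .$$

**Lemma 4 (quadrature).** *Let $\mu$ be a distribution on a ball of radius $R\le P$ in dimension at most $k$, from which we can sample offline. Let $f$ be convex and $L$-Lipschitz with $L\le P$, and let $T^{-2}\le a\le P$. From the values of $f$ at $Pa^{-q}$ i.i.d. nodes with law $\mu$, one can estimate $\int f\,d\mu$ within $a$, with high probability.*

*If every node and offline sample is moved arbitrarily by at most $e$, and every value by at most $Le$, the error grows by at most $7Le$.*

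The lemma also applies to $\mu=N(0,X)$ with $\|X\|\le P$. Indeed, conditioning on a ball of radius $P$ changes the law in total variation, and the integral, by an arbitrarily small power of $1/T$.

The second tool minimizes $J$ through queries $(M,a)$. An answer is *accurate* if it is within $a$ of $J(M)$.

**Lemma 5 (search).** *There are $\Gamma\in[1,P]$ and a randomized polynomial-time procedure $\mathrm{Search}(\epsilon)$, for $\epsilon\in[1/T,1]$, with the following properties.*

1. *It always makes at most $P$ queries, all with $M\in\mathcal M$ and $\epsilon/\Gamma\le a\le V$, and it outputs a point of $\mathcal M$.*
2. *With high probability, as long as all earlier answers are accurate, each query satisfies $\mathrm{gap}(M)\le\Gamma a$, and the output has gap at most $\Gamma\epsilon$.*

The proof is in Appendix A. Now take $k=\max(d_x,4)$. We answer a query $(M,a)$ by playing $M$ for $Pa^{-q}$ steps and applying Lemma 4. Since $q\ge1$, this costs regret at most $Pa^{-q}\cdot\Gamma a\le P\epsilon^{1-q}$. When the search ends, we play its output. With $\epsilon=T^{-1/q}$, the total is
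$$P\big(\epsilon^{1-q}+T\epsilon\big)\le P\,T^{1/2-2/k}.\tag{2}$$

### 3.1 Proof of Lemma 4

We may take $L=1$ and center the ball at the origin. Given nodes $y_1,\dots,y_N$, define
$$\hat f(y)=\max_{\|p\|\le1}\ \min_i\ \big\{f(y_i)+\langle p,y-y_i\rangle\big\}.$$
This function is convex and 1-Lipschitz. Choosing $p\in\partial f(y)$ shows that $\hat f\ge f$. On the ball, $\hat f(y)\le f(y_1)+\|y-y_1\|\le f(y)+4R$.

The key fact is deterministic: few nodes can be badly predicted by the others.

**Claim 6.** *Let $y_0,\dots,y_N$ be any points of the ball, and let $\hat f_{-i}$ be built from all of them except $y_i$. For $0<s\le4R$, at most $(13R/s)^{k/2}$ indices satisfy $\hat f_{-i}(y_i)>f(y_i)+s$.*

*Proof.* Each such index has a vector $p_i$ with $\|p_i\|\le1$ and
$$f(y_j)+\langle p_i,y_i-y_j\rangle>f(y_i)+s\qquad\text{for all }j\ne i.$$
Adding these inequalities for two such indices gives $\langle p_i-p_j,y_i-y_j\rangle>2s$. Since $\|b+b'\|^2\ge4\langle b,b'\rangle$, the points $p_i+y_i/R$ are more than $r=\sqrt{8s/R}$ apart. They lie in a ball of radius 2, and $r\le6$. Comparing volumes, their number is at most $(1+4/r)^k\le(10/r)^k\le(13R/s)^{k/2}$. ∎

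Let $y\sim\mu$ be independent of the nodes, and put $\bar s=13RN^{-2/k}$. By exchangeability and Claim 6,
$$\Pr\big[\hat f(y)-f(y)>s\big]\le\min\{1,(\bar s/s)^{k/2}\}\le\min\{1,(\bar s/s)^2\}.$$
Integrating over $s\le4R$ gives $\mathbb E(\hat f(y)-f(y))^2\le\bar s^{\,2}(1+\log N)$.

Take $N$ further nodes $y'_j$ and set
$$\hat I=\int\hat f\,d\mu+\frac1N\sum_{j=1}^N\big(f(y'_j)-\hat f(y'_j)\big).\tag{3}$$
Given the first $N$ nodes, $\hat I$ is unbiased and has variance at most $\frac1N\int(f-\hat f)^2d\mu$. Its root mean squared error is therefore at most $13R\sqrt{1+\log N}\,N^{-1/q}$. By Chebyshev's inequality, the median of $O(\log T)$ independent copies has at most twice this error with high probability. This proves the first statement.

Under the perturbation, $\hat f$ changes by at most $2e$ everywhere and remains 1-Lipschitz. The two terms of (3) then change by at most $3e$ and $4e$, so the median changes by at most $7e$. ∎

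### 3.2 Polynomial running time

Evaluating $\hat f$ means maximizing a concave piecewise-linear function over a ball, which takes polynomial time to accuracy $T^{-10}$. The integral in (3) involves only $\hat f$. We compute it to the same accuracy from $\mathrm{poly}(T)$ offline samples, which incur no regret.

## 4 General case for known dynamics

Under a general DFC, the pair $(x_t,u_t)$ can fill all $n$ dimensions. A direct use of Lemma 4 would then give the exponent $1/2-2/n$. We now remove $d_u$ from the exponent. Throughout this section $k=\max(d_x,4)$.

### 4.1 From disturbance feedback to state feedback

Fix $M\in\mathcal M$. Let $\Sigma=\sum_iZ_iZ_i^\top$ be the steady-state covariance of $z_t$, and define
$$X=\Sigma_{xx},\qquad K=\Sigma_{ux}X^{-1},\qquad \Lambda=\Sigma_{uu}-KXK^\top,\qquad A_K=A_*+B_*K.$$
This passage from a covariance to a linear policy is used for quadratic costs in [21]. If $x\sim N(0,X)$ and $v\sim N(0,\Lambda)$ are independent, then $(x,Kx+v)\sim N(0,\Sigma)$. Put
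$$\phi(v)=\mathbb E_{x\sim N(0,X)}\,c(x,Kx+v),\qquad \psi(v)=\frac{\phi(v)+\phi(-v)}2-\phi(0),\qquad m=\mathbb E_{v\sim N(0,\Lambda)}\psi(v).$$

**Lemma 7.** *We have $J(M)=\phi(0)+m$ and $0\le\psi(v)\le\|v\|$. Moreover, $\|X\|,\|K\|,\|\Lambda\|\le P$ and $\|A_K^i\|\le P(1-1/P)^i$.*

*Proof.* The first sentence holds because $\phi$ is convex and 1-Lipschitz, and $v$ is symmetric. Stationarity gives
$$X=A_KXA_K^\top+B_*\Lambda B_*^\top+I.\tag{4}$$
Thus $X\succeq I$, and the bounds on $X,K,\Lambda$ follow from $\|\Sigma\|\le P$. Also $A_KXA_K^\top\preceq(1-1/\|X\|)X$. Iterating this gives $\|A_K^i\|^2\le\|X\|(1-1/\|X\|)^i$. ∎

Each value of $\phi$ is an integral in $d_x$ dimensions. The remaining integral $m$ is $d_u$-dimensional, but its integrand is nonnegative. If $m$ is small, this makes it cheap to estimate. If $m$ is large, the policy $u=Kx$ beats every DFC in $\mathcal M$, and we can stop learning.

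### 4.2 Algorithm and main result

Choose $\tau\le P$ such that $\sum_{i\ge\tau-1}\|A_K^i\|\le T^{-20}$ for all $M\in\mathcal M$.

A *probe with offset $v$* is a block of $\tau$ steps in which we play $u_t=Kx_t+\xi_t$. In the first $\tau-1$ steps, $\xi_t$ is a fresh draw from $N(0,\Lambda)$. In the last step $\xi_t=v$, and we record the node $x_t$ and the value $c(x_t,Kx_t+v)$.

To *estimate $\phi(v)$ within $b$*, we run $Pb^{-q}$ probes with offset $v$ and apply Lemma 4 with $\mu=N(0,X)$ and accuracy $b/2$.

Fix $R_0\le P$ such that $\mathbb E_{v\sim N(0,\Lambda)}(\|v\|-R_0)_+\le1/(100\Gamma T)$ for all $M\in\mathcal M$.

> **Algorithm 1: Control by integration**
>
> 1. Run $\mathrm{Search}(\epsilon)$ with $\epsilon=T^{-1/q}$, answering each query $(M,a)$ by $\mathrm{Evaluate}(M,a)$.
> 2. If a call returns COMMIT, stop the search and let $\widehat M$ be the queried policy. Otherwise let $\widehat M$ be the output of the search.
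> 3. Play $u_t=Kx_t$ until time $T$, where $K$ is the matrix associated with $\widehat M$.

> **Algorithm 2: Evaluate$(M,a)$**
>
> 1. Set $s_{-1}=0$ and $s_\ell=2^\ell\Gamma a$ for $\ell\ge0$. Let $\bar\ell\ge0$ be the least index with $s_{\bar\ell}\ge R_0$. Set $\eta=1/(100(\bar\ell+1)\Gamma)$ and $g_\ell(y)=\min(y_+,s_\ell)-\min(y_+,s_{\ell-1})$.
> 2. For $\ell=0,\dots,\bar\ell$:
>    - Draw $n_\ell=\lceil C2^\ell\eta^{-2}\log T\rceil$ independent offsets from $N(0,\Lambda)$, where $C$ is a large constant.
>    - For each offset $v$, estimate $\phi(v),\phi(-v),\phi(0)$ within $\eta s_\ell/2$, and form the resulting estimate $\hat\psi(v)$.
>    - Let $\hat m_\ell$ be the average of $g_\ell(\hat\psi(v))$ over these offsets.
> 3. Let $\hat m=\sum_\ell\hat m_\ell$, and compute an estimate $\hat\phi$ of $\phi(0)$ within $a/2$.
> 4. If $\hat m>2s_0$, return COMMIT. Otherwise return $\hat\phi+\hat m$.

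The schedule of probes within a call does not depend on anything observed or drawn during that call.

**Theorem 8.** *Suppose that $A_*,B_*$ are known and $w_t\sim N(0,I)$. Under Assumptions 1 and 2, Algorithm 1 runs in polynomial time and satisfies*
$$\mathbb ER_T\le P\cdot T^{1/2-2/\max(d_x,4)}.$$

### 4.3 Proof: the key steps

#### Changing the offset is free

A call uses many offsets, so we cannot afford constant regret for each change of offset. We avoid this cost because every offset is either zero or has the same law as an ordinary $\xi_t$.

**Lemma 9.**

1. *The largest norm of the state at a block boundary is at most $P$, in expectation and with high probability.*
2. *With high probability, every estimate of a value of $\phi$ has its prescribed accuracy.*
3. *Condition on the history before a call $\mathrm{Evaluate}(M,a)$, and number its steps from $0$. Then*
$$\mathbb E\,c(z_t)\le J(M)+P\|A_K^t\|\,\|x_0\|+1/T.$$
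*The same bound holds in step 3 of Algorithm 1, with $J(M)$ replaced by the value $\phi(0)$ associated with $\widehat M$.*

*Proof.* Within a call,
$$x_t=A_K^tx_0+\sum_{i=0}^{t-1}A_K^i(B_*\xi_{t-1-i}+w_{t-1-i}).\tag{5}$$
Each block at least halves the norm of its initial state and adds Gaussian terms with covariances of norm at most $P$. This gives part 1.

Let $\bar x_t$ be the part of the sum in (5) with $i\le\tau-2$. At the last step of a block, $\bar x_t$ depends only on the fresh randomness of that block. These vectors are therefore independent of each other and of the offsets. By (4), adding an independent Gaussian with covariance $A_K^{\tau-1}X(A_K^{\tau-1})^\top$ gives each of them the law $N(0,X)$. So with high probability, the recorded nodes are within $T^{-10}$ of i.i.d. $N(0,X)$ nodes that are independent of the offsets. The function $x\mapsto c(x,Kx+v)$ is convex and $P$-Lipschitz, so Lemma 4 gives part 2.

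For part 3, take any $t$ and put $\bar z_t=(\bar x_t,K\bar x_t+\xi_t)$. It involves the $\xi$'s of at most $\tau$ consecutive steps, and hence at most one offset. These $\xi$'s are independent, and each is $N(0,\Lambda)$ or zero. Thus $\bar z_t$ is a centered Gaussian with covariance at most $\Sigma$, and Jensen's inequality gives $\mathbb E\,c(\bar z_t)\le J(M)$. By (5),
$$\mathbb E\|z_t-\bar z_t\|\le P\|A_K^t\|\|x_0\|+1/T.$$
In step 3 of Algorithm 1, all $\xi_t$ vanish and $\bar x_t$ has covariance at most $X$. There Jensen's inequality gives $\mathbb E\,c(\bar z_t)\le\phi(0)$. ∎

#### Evaluate the policy, or beat the whole class

**Lemma 10.** *$\mathrm{Evaluate}(M,a)$ takes at most $Pa^{-q}$ steps. With high probability, either it returns an accurate answer, or it returns COMMIT and $\phi(0)\le J(M)-\Gamma a$.*

*Proof.* We have $s_0\ge\epsilon\ge1/T$ and $s_{\bar\ell}\le P$. Hence $\bar\ell=O(\log T)$ and $1/\eta\le P$. Since $q\ge1$, the number of steps at level $\ell$ is at most
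$$Pn_\ell(\eta s_\ell)^{-q}\le P\,2^{\ell(1-q)}a^{-q}\le Pa^{-q}.$$

Next we bound the error at level $\ell$. By Lemma 9, $|\hat\psi-\psi|\le\eta s_\ell$ at every offset of this level. The function $g_\ell$ is 1-Lipschitz. If $\ell\ge1$ and $\psi<s_\ell/4$, then $g_\ell(\hat\psi)=g_\ell(\psi)=0$. So in all cases
$$|g_\ell(\hat\psi)-g_\ell(\psi)|\le\eta s_0+4\eta\min(\psi,s_\ell).\tag{6}$$

Both $g_\ell(\psi(v))$ and $\min(\psi(v),s_\ell)$ lie in $[0,s_\ell]$ and have mean at most $m$. Their variances are thus at most $s_\ell m$. By Bernstein's inequality and the choice of $n_\ell$, their empirical means are within $\eta(m+s_0)$ of their expectations, with high probability. Together with (6), this gives
$$|\hat m_\ell-\mathbb E\,g_\ell(\psi)|\le6\eta(m+s_0).$$

Now $\sum_\ell g_\ell(\psi)=\min(\psi,s_{\bar\ell})$, whose mean is within $1/(100\Gamma T)$ of $m$ by the choice of $R_0$. Summing over the levels,
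$$|\hat m-m|\le\frac{m+s_0}{14\,\Gamma}.\tag{7}$$

If $\hat m>2s_0$, then (7) forces $m>s_0=\Gamma a$, so $\phi(0)=J(M)-m\le J(M)-\Gamma a$. If $\hat m\le2s_0$, then (7) forces $m\le3s_0$. In that case (7) gives $|\hat m-m|\le a/2$, and the answer is accurate. ∎

#### Adding up the regret

Let $M_i$ be the policy of call $i$, and let $T_i$ be the number of its steps that fall within the horizon. Both are determined when the call starts. There are at most $P$ calls, and $\sum_t\|A_K^t\|\le P$. Lemma 9 therefore gives
$$\mathbb ER_T\le P+\mathbb E\Big[\sum_iT_i\,\mathrm{gap}(M_i)+T\big(\phi_{\widehat M}(0)-J_*\big)_+\Big].$$
The last term is omitted if the horizon ends during the search.

The expression in brackets never exceeds $2VT$, so it suffices to bound it on the high-probability events of Lemmas 5 and 10. On these events:

- Each call contributes at most $Pa^{-q}\cdot\Gamma a\le P\epsilon^{1-q}$.
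- If a call returns COMMIT, then $\phi_{\widehat M}(0)\le J(\widehat M)-\Gamma a\le J_*$.
- If the search finishes, then $\phi_{\widehat M}(0)\le J(\widehat M)\le J_*+\Gamma\epsilon$.

We obtain the bound (2). The matrix $\Sigma$ is computed from (1) and a Lyapunov equation, so the running time is polynomial by Lemma 5 and Section 3.2. This proves Theorem 8. ∎

## 5 Lower bound

The following bound allows nonlinear algorithms, unbounded controls and unlimited computation.

**Theorem 11.** *Let $d=d_x\ge5$, $d_u\geq1$, $A_*=0$ and $B_*=0$. Let the disturbances be $N(0,I)$ or uniform on $[-1,1]^d$, and let $T$ exceed an absolute constant. For every algorithm there is a convex 1-Lipschitz cost such that*
$$\mathbb ER_T\ge\frac{T^{1/2-2/d}}{\mathrm{poly}(d,\log T)}-\sqrt d .$$

We hide one bit behind a random function of the state. This function must vary at every scale, since otherwise two nearby states would let the learner cancel it.

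*Proof.* Here $P$ denotes a polynomial in $d$ and $\log T$.

**The random cost.** Let $R=10\sqrt{\log(dT)}$. Fix a smooth $\chi:\mathbb R\to\mathbb R$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(y-j)^2=1$. For dyadic $r\in[1/(4T),1]$, define
$$Y_r(x)=\sum_{j\in\mathbb Z^d,\ \|rj\|_\infty\le R+1}g_{r,j}\prod_{i=1}^d\chi\big(x^{(i)}/r-j_i\big),\qquad Y=\sum_rr^2Y_r,$$
where the $g_{r,j}$ are independent standard Gaussians. For $\|x\|_\infty\le R$ we have $Y_r(x)\sim N(0,1)$. The function $Y$ vanishes outside the ball of radius $R'=(R+2)\sqrt d$.

At a fixed point, each first or second partial derivative of $r^2Y_r$ is Gaussian with variance bounded by an absolute constant. The corresponding derivative of $Y$ has variance $O(\log T)$. At most $2^d$ terms of each $Y_r$ are nonzero at any point, so with probability $0.995$ all third partial derivatives of $Y$ are bounded by $2^dTP$. A grid of spacing $(2^dTP)^{-1}$ on the support has log-cardinality at most $P$. A union bound over this grid gives $\Xi\in[1,P]$ such that, with probability $0.99$,
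$$\sup_x\|\nabla Y(x)\|\le\Xi\quad\text{and}\quad\sup_x\|\nabla^2Y(x)\|\le\Xi.\tag{8}$$

Let $h(x)=\|x\|^2/(2R')$ for $\|x\|\le R'$, and $h(x)=\|x\|-R'/2$ otherwise. Put
$$\zeta=\frac1{R'\Xi},\qquad F=h+\zeta Y,\qquad \varepsilon=\frac{\zeta}{1000R}\,T^{-1/2-2/d}.$$
Under (8), $F$ is convex and 2-Lipschitz. For a uniform random sign $\sigma$, define
$$c(x,u)=\tfrac14\Big(F(x)+\varepsilon\,\big|u^{(1)}-\sigma x^{(1)}\big|\Big).$$
Under (8), this cost satisfies Assumption 2. Since $x_t=w_{t-1}$, the DFC that plays $u^{(1)}_t=\sigma w^{(1)}_{t-1}$ makes the second term zero. Write $S_\sigma=\sum_t|u_t^{(1)}-\sigma x_t^{(1)}|$. For fixed $\sigma$ and fixed $Y$ satisfying (8),
$$\mathbb ER_T\ge\tfrac{\varepsilon}4\,\mathbb ES_\sigma-\sqrt d,\tag{9}$$
where the last term accounts for $x_1=0$.

**The states are well separated.** Let $\delta_t=\min(1,\min_{s\ne t}\|x_t-x_s\|_\infty)$. Both disturbance densities are at most $2^{-d}$, so $\Pr[\delta_t\le r]\le Tr^d$. Since $d\ge5$,
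$$\mathbb E\,\delta_t^{-4}\le T^{4/d}+\int_{T^{4/d}}^\infty Ty^{-d/4}\,dy\le5T^{4/d}.$$
This integral diverges exactly when $d\le4$. With probability at least $0.97$, we therefore have
$$\sum_t\delta_t^{-4}\le500\,T^{1+4/d},\qquad\max_t\|x_t\|_\infty\le R,\qquad\sum_t|x_t^{(1)}|\ge T/4.\tag{10}$$

**The sign cannot be identified.** The controls do not affect the states. Condition on a state sequence satisfying (10), and on the algorithm's random seed. Then $\delta_t\ge1/T$, so one of our scales satisfies $r_t\in(\delta_t/4,\delta_t/2]$.

The terms of $Y_{r_t}$ that are nonzero at $x_t$ vanish at every other state. Keep their coefficients hidden, for every $t$, and reveal all other coefficients. After subtracting known quantities, the observation $4c(z_t)$ becomes
$$\varepsilon|u_t^{(1)}-\sigma x_t^{(1)}|+\zeta r_t^2N_t,\qquad N_t\ \text{i.i.d. }N(0,1).$$
Changing $\sigma$ changes the mean by at most $2\varepsilon R$, whatever the control is. By the chain rule, the KL divergence between the two laws of the observations is at most
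$$\sum_t\frac{(2\varepsilon R)^2}{2\zeta^2(\delta_t/4)^4}\le\frac{512\cdot500}{10^6}=0.256 .$$
By Pinsker's inequality, their total variation distance is less than $0.36$.

By (10), $S_{+1}+S_{-1}\ge T/2$. Hence $S_\sigma\ge T/4$ with conditional probability at least $0.32$. Removing the conditioning, this event and (8) hold together with probability at least $0.97\cdot0.32-0.01>1/4$. So some $\sigma$ and some $Y$ satisfying (8) have $\mathbb ES_\sigma\ge T/16$. Now (9) gives $\mathbb ER_T\ge\varepsilon T/64-\sqrt d$. ∎

## 6 Unknown dynamics with uniform disturbances

Now let $w_t$ be uniform on $[-1,1]^{d_x}$, and let $\theta_*=(A_*\ B_*)$ be unknown. Define the polytope
$$\Theta_t=\big\{\theta:\ |\theta_{ij}|\le\kappa^2+\beta,\ \ \|x_{s+1}-\theta z_s\|_\infty\le1\text{ for all }s\le t\big\},$$
which contains $\theta_*$. After each step, we choose any $\theta_t\in\Theta_t$ by linear programming and set $\hat w_t=x_{t+1}-\theta_tz_t$. As in [1], *executing* $M$ means playing $u_t=\sum_iM^{[i-1]}\hat w_{t-i}$. In this section $k=\max(n,4)$.

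> **Algorithm 3: Unknown cost and unknown dynamics**
>
> 1. For $T_0=P$ steps, play independent uniform controls from $[-1,1]^{d_u}$.
> 2. Run $\mathrm{Search}(T^{-1/q})$. To answer $(M,a)$, execute $M$ for $3N$ steps, where $N=Pa^{-q}$. Apply Lemma 4 to $c$, using every $\tau$-th pair $z_t$ of the last $N$ steps as a node. Generate the offline samples from (1), truncated to $\tau$ terms, with the current $\theta_t$ in place of $\theta_*$.
> 3. Execute the output of the search until time $T$.

**Theorem 12.** *Under Assumptions 1 and 2, with a suitable $\tau\le P$, Algorithm 3 runs in polynomial time and satisfies $\mathbb ER_T\le P\cdot T^{1/2-2/\max(n,4)}$.*

The analysis in [1] bounds the sum of the *squared* errors of $\hat w_t$, which allows them to contribute $\sqrt T$ to the regret. We need a bound on the sum of the errors themselves.

**Lemma 13.** *With high probability:*

1. *$\sum_{s\le t}\|(\theta-\theta_*)z_s\|\le P$ for all $t\le T$ and all $\theta\in\Theta_t$.*
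2. *$\sum_{t\le T}\|\hat w_t-w_t\|\le P$.*

*Neither bound depends on $T_0$ or $N$.*

Both results are proved in Appendix B.

## 7 Extensions

**Measurement noise:** Suppose that in Theorem 8 each observed cost is corrupted by independent $N(0,\nu^2)$ noise, with $\nu\le1$ known. Then the regret is at most
$$P\big(\nu\sqrt T+T^{1/2-2/\max(d_x,4)}\big).$$
Indeed, the noise moves $\hat f$ uniformly by at most the largest noise value, so (3) has mean squared error at most $P(N^{-4/k}+\nu^2)/N$. Accuracy $a$ then takes $N(a)=P(a^{-q}+\nu^2a^{-2})$ nodes. The counts in Section 4 use only that $aN(a)$ is nonincreasing. They give regret $P(\epsilon^{1-q}+\nu^2/\epsilon+T\epsilon)$, and we take $\epsilon=T^{-1/q}+\nu/\sqrt T$.

The new term is necessary. In Section 5, take $Y=0$ and $\varepsilon=\nu/(R\sqrt T)$. The KL divergence is then at most $1/8$, and the rest of the proof is unchanged.

**Unstable systems:** Given a strongly stabilizing $K_0$, substitute $u=K_0x+u'$. The new system satisfies Assumption 1, and the new cost is convex and $(1+\|K_0\|)$-Lipschitz. The upper bounds then hold against the policies $K_0x_t+\sum_iM^{[i-1]}w_{t-i}$.

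## 8 Summary and open questions

In a known linear-Gaussian system, not knowing a fixed convex cost incurs polylogarithmic regret up to state dimension four, and regret $\widetilde\Theta(T^{1/2-2/d_x})$ above it. The familiar $\sqrt T$ returns when $d_x$ is of order $\log T$, or when the measurements have constant noise.

Three questions remain. First, for uniform disturbances our lower bound has $d_x$ in the exponent and our upper bound has $n$. Which is correct? Second, what is the exponent when the comparator is the best nonlinear policy? Third, our hard instance is almost flat in the control. Does strong convexity lower the exponent further?

## A Search: Proof of Lemma 5

We use the shallow-cut lemma [22, Section 3.3]. For $g\ne0$, the set
$$\{y\in\mathbb R^D:\ \|y\|\le1,\ \langle g,y\rangle\le\|g\|/(2D)\}$$
lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(20D)}$ times that of the unit ball.

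The procedure maintains an ellipsoid containing $\mathcal G=\{M\in\mathcal M:\mathrm{gap}(M)\le\epsilon\}$, starting from the ball of radius $G\sqrt n$. By convexity, $\mathcal G$ contains a translate of $(\epsilon/V)\mathcal M$, and hence a ball of radius $\epsilon/(V\sqrt H)$. So at most $20D^2\log(GV\sqrt{nH}/\epsilon)$ valid cuts are possible.

We describe one iteration, assuming accurate answers. Use affine coordinates in which the current ellipsoid is the unit ball. Let $\rho=1/(4D)$ and $O_r=\{y:\|y\|_1\le r\}$.

**Step 1: feasibility.** If some vertex $y$ of $O_{2\rho}$ is outside $\mathcal M$, compute a separating vector $g$, using singular value decompositions. Every $x\in\mathcal M$ then has $\langle g,x\rangle\le\langle g,y\rangle\le\|g\|/(2D)$, so we cut and end the iteration. Otherwise $O_{2\rho}\subseteq\mathcal M$. All queries below lie in this set.

**Step 2: measuring the local range.** For $r\in[\rho,2\rho]$, let $\omega(r)=\max_{O_r}J-J(0)$. The maximum is attained at a vertex. Let $x_*$ minimize $J$ on $\mathcal M$, so that $\|x_*\|_1\le\sqrt D$. Convexity along the line through $x_*$ and $0$ gives $J(0)-J_*\le\omega(r)\|x_*\|_1/r$. Hence
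$$\mathrm{gap}(y)\le5D^{3/2}\omega(r)\qquad\text{for all }y\in O_r.\tag{11}$$

To *measure* $r$, try $a=V,V/2,V/4,\dots$ in turn. Query the center and the $2D$ vertices of $O_r$ with accuracy $a$. Let $\hat\omega$ be the largest answer at a vertex minus the answer at the center, so that $|\hat\omega-\omega(r)|\le2a$.

- If $\hat\omega\ge20a$, return $\hat\omega$ and the vertex with the largest answer.
- Otherwise, if $a\le\epsilon$, end the whole search and output the center.
- Otherwise, move to the next value of $a$.

In every round $\omega(r)\le44a$, either because $a=V$ or because the previous round did not return. By (11), every query has gap at most $Pa$, and an output has gap at most $P\epsilon$. A returned pair $(\hat\omega,y)$ satisfies
$$10\epsilon\le\hat\omega\le2V,\qquad\omega(r)\le1.1\hat\omega,\qquad J(y)-J(0)\ge0.9\hat\omega.\tag{12}$$

**Step 3: finding a regular point.** Let $\bar\jmath=\lceil\log_2(V/\epsilon)\rceil+1$. Measure $r_j=\rho(1+j/\bar\jmath)$ for $j=0,\dots,\bar\jmath$. By (12), some $j<\bar\jmath$ has $\hat\omega_{j+1}\le2\hat\omega_j$. Let $W=\hat\omega_j$, and let $y$ be the corresponding vertex.

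By convexity and the symmetry of $O_{r_{j+1}}$, we have $|J-J(0)|\le2.2W$ on that set. The set contains the Euclidean ball of radius $2b$ around $y$, where $b=\rho/(2\bar\jmath\sqrt D)$. So all subgradients of $J$ within distance $b$ of $y$ have norm at most $5W/b$.

**Step 4: cutting.** Let $h=b/100$. With $U$ uniform in the unit ball and $S$ uniform on the unit sphere, the divergence theorem gives
$$g:=\mathbb E\,\nabla J(y+hU)=\frac Dh\,\mathbb E\big[(J(y+hS)-J(y))S\big].$$
For $x\in\mathcal G$, averaging the subgradient inequality at $y+hU$ and using (12) yields
$$\langle g,x-y\rangle\le J(x)-J(y)+\frac{10hW}{b}\le\epsilon-0.9W+0.1W\le-0.7W.$$

We estimate $g$ from $P$ independent draws of $S$, querying with accuracy $a=hW/(16D)$. Each exact sample has norm at most $5DW/b$, so the sampling error is at most $W/8$ with high probability, by Hoeffding's inequality. The errors in the answers add at most $2aD/h=W/8$. By (11) and (12), these queries have gap at most $Pa$, and $a\ge\epsilon/P$.

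Since $\|x-y\|\le2$, the estimate $\hat g$ satisfies $\langle\hat g,x-y\rangle\le-0.2W$ for all $x\in\mathcal G$. Thus $\hat g\ne0$ and $\langle\hat g,x\rangle\le\|\hat g\|/(2D)$ on $\mathcal G$, which is a valid cut.

Taking $\Gamma$ to be the largest of the factors above proves part 2. For part 1, the procedure stops and outputs the zero policy if a step cannot be carried out, if $W>2V$, or if the bound on the number of cuts is exceeded. ∎

## B Proofs for unknown dynamics

Every $\hat w_t$ lies in the cube. So the controls are always bounded, and Assumption 1 gives $\|z_t\|\le R$ for some $R\le P$.

### B.1 Proof of Lemma 13

It suffices to treat one row $\alpha$ of $\theta-\theta_*$. We write $w_s$ for the corresponding coordinate of the disturbance.

**Part 1.** If $\theta\in\Theta_t$, then $|w_s-\langle\alpha,z_s\rangle|\le1$ for all $s\le t$. Take a $1/(RT)$-net of the possible rows, with log-cardinality at most $P$. The net point $\alpha'$ nearest to $\alpha$ *survives to time $t$*, meaning that $|w_s-\langle\alpha',z_s\rangle|\le1+1/T$ for all $s\le t$.

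For a fixed $\alpha'$, the conditional probability of violating this inequality at step $s$ is
$$p_s=\min\big\{1,\ \tfrac12(|\langle\alpha',z_s\rangle|-1/T)_+\big\}.$$
Since $e^p(1-p)\le1$, the process $\exp(\sum_{s\le t}p_s)\,\mathbf 1\{\alpha'\text{ survives to time }t\}$ is a nonnegative supermartingale. By the maximal inequality and a union bound, with high probability every surviving net point has $\sum_{s\le t}p_s\le P$. Finally, $|\langle\alpha,z_s\rangle|\le2/T+Pp_s$.

**Part 2.** This is an $\ell_1$ eluder argument in the style of [23]. Let $b_t=\max_{\theta\in\Theta_t}|\langle\alpha,z_t\rangle|$. The times with $b_t\le2/T$ contribute at most 2 to $\sum_tb_t$. For a dyadic $e\ge1/T$, put
$$\mathcal I=\{t:e<b_t\le2e\},\qquad S_t=eI+\sum_{s\in\mathcal I,\ s\le t}z_sz_s^\top.$$

Let $\alpha_t$ attain $b_t$. The polytopes are nested, so $|\langle\alpha_t,z_s\rangle|\le2e$ for all $s\in\mathcal I$ with $s\le t$. Part 1 then gives $\alpha_t^\top S_t\alpha_t\le Pe$. By Cauchy–Schwarz, $e^2\le Pe\cdot z_t^\top S_t^{-1}z_t$ for $t\in\mathcal I$.

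Since $\sum_{t\in\mathcal I}z_t^\top S_t^{-1}z_t\le\log\det(S_T/e)\le P$, we obtain $e|\mathcal I|\le P$. Summing over the $O(\log T)$ values of $e$ finishes the proof. ∎

### B.2 Proof of Theorem 12

We use the following fact twice. If $\|y_j\|\le R_1$ and $\sum_{j\le N_1}y_jy_j^\top\succeq N_1I/6$, then every $\alpha\neq0$ satisfies
$$\sum_j|\langle\alpha,y_j\rangle|\ge\sum_j\frac{\langle\alpha,y_j\rangle^2}{R_1\|\alpha\|}\ge\frac{N_1\|\alpha\|}{6R_1}.\tag{13}$$

**The initial phase.** For $2\le t\le T_0$, the vector $z_t$ has covariance $I/3$ given $z_1,\dots,z_{t-1}$. By Azuma's inequality, $z_1,\dots,z_{T_0}$ satisfy the hypothesis of (13) with high probability. Lemma 13 then gives
$$\|\theta-\theta_*\|\le P/T_0\qquad\text{for all }\theta\in\Theta_{T_0}.\tag{14}$$
By enlarging $T_0$, we make this smaller than any inverse polynomial needed below.

**The answers are accurate.** Fix a query $(M,a)$ that is completed within the horizon. Write
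$$e_t=\|\hat w_t-w_t\|,\qquad\mathsf Z=(Z_0\ \cdots\ Z_{\tau-1}),\qquad\bar w_t=(w_{t-1},\dots,w_{t-\tau}),\qquad\bar z_t=\mathsf Z\bar w_t.$$
Choose an even $\tau\le P$, with $\tau\geq 2H$, large enough that all truncation errors below are at most $T^{-3}$. Then $|\mathbb E\,c(\bar z_t)-J(M)|\le T^{-3}$. Once $M$ has been executed for $\tau$ steps, unrolling the dynamics for $\tau/2$ steps gives
$$\|z_t-\bar z_t\|\le P\sum_{i=1}^\tau e_{t-i}+T^{-2}.\tag{15}$$

Let $\Delta=\theta-\theta_*$ for any $\theta$ that is still feasible after the first $N$ steps of the query. By Lemma 13 and (15), $\sum_t\|\Delta\mathsf Z\bar w_t\|\le P$, where the sum is over those steps, excluding the first $\tau$. Taking every $\tau$-th step gives at least $N/(2\tau)$ i.i.d. vectors $\bar w_t$ with covariance $I/3$. With high probability (13) applies to them. Hence, simultaneously for all such $\theta$,
$$\|\Delta\mathsf Z\|\le P/N.\tag{16}$$

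After the first $N$ steps, (14), (15) and (16) imply
$$e_t=\|(\theta_t-\theta_*)z_t\|\le P/N+\tfrac12\max_{1\le i\le\tau}e_{t-i}.$$
After $O(\tau\log T)$ more steps we have $e_t\le P/N$. So throughout the last $N$ steps, $\|z_t-\bar z_t\|\le P/N$. The recorded nodes are therefore within $P/N$ of i.i.d. copies of $\bar z_t$.

It remains to check the offline samples. Let $\widehat\Psi_i$ be given by (1) for the estimate $(\widehat A\ \widehat B)=\theta_*+\Delta$. Then
$$\widehat\Psi_{i+1}-\Psi_{i+1}=\widehat A(\widehat\Psi_i-\Psi_i)+\Delta Z_i.$$
By (14) we may assume $\|\Delta\|\le\gamma/\kappa^2$, so Assumption 1 gives $\|\widehat A^i\|\le\kappa^2$. By (16), each offline sample is within $P/N$ of the sample that the true system would produce from the same disturbances.

Lemma 4 now bounds the error of the answer by $a/2+P/N$. This is at most $a$ for a large enough factor in $N=Pa^{-q}$, because $q\ge1$ and $a\le V$.

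**The regret.** The initial phase and the first $\tau$ steps after each of the at most $P$ policy changes cost at most $P$ in total. On the other steps, replacing $z_t$ by $\bar z_t$ changes the total cost by at most $P$ with high probability, by (15) and Lemma 13. Failure events contribute at most $P$ to the expectation, since $\|z_t\|\le R$.

Given the history at the last policy change, $\mathbb E\,c(\bar z_t)\le J(M)$ by Jensen's inequality. By Lemma 5, each query then contributes at most $P\epsilon^{1-q}$, and the final policy contributes at most $\Gamma\epsilon T$. This is (2) with $k=\max(n,4)$. ∎
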